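\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\x}{\mathbf x}
\newcommand{\E}{\mathrm E}
\newcommand{\sgn}{\mathrm{sgn}}

\title{Sparse DNNs under $l_\infty$ Attacks:\\ The Exact Exponent of the Cost of Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggressive pruning can damage the adversarial robustness of a deep neural network (DNN) before it damages its accuracy.
This paper determines how many nonzero weights $l_\infty$ robustness requires in the worst case.
Take $N$ samples of arbitrary dimension, at most $m$ per class, and ask for a ReLU network that classifies them robustly at a fraction $\rho$ of the optimal radius.
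We prove that, up to logarithmic factors, the necessary and sufficient number of nonzero weights is $N\cdot\max\{N^{1/q},m^{1/\ell}\}$, in which $q$ is the largest integer and $\ell$ the largest odd integer below $1/\rho$.
For two classes, the cost thus drops from $N^2$ to $N^{4/3}$ at $\rho=1/3$, to $N^{6/5}$ at $\rho=1/5$, and so on, and its exponent is constant in between.
The lower bound covers every architecture with arbitrary real weights, and below it the robust accuracy of binary classifiers can fall to the level of chance.
\end{abstract}

\section{Introduction}

Most connections of a trained deep neural network (DNN) can be removed with little loss of accuracy~\cite{Han2015}.
DNNs are also easily misled by small perturbations of their inputs~\cite{Szegedy2014}, so it matters whether the saving comes at the expense of robustness.
Guo et al.~\cite{Guo2018} studied this question and made two observations that motivate our work.
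For linear classifiers, sparsity is compatible with $l_\infty$ robustness but does not help $l_2$ robustness.
For nonlinear DNNs, there is a point of ``over-pruning'' at which robustness falls sharply, sometimes while the benign accuracy is still intact.

The second observation is empirical, and it raises a basic question: how few weights can a robust classifier have?
For $N$ samples in $\mathbb R^n$, accuracy alone never needs more than $O(N)$ weights.
Robustness at any feasible $l_\infty$ radius can be had with $O(Nn)$ weights~\cite{Yu2024}, or with $O(N^2)$ by checking one coordinate for each pair of samples.
We want to know what happens between $N$ and $N^2$ when part of the radius is given up.

We answer this up to logarithmic factors, for every fixed fraction of the optimal radius and every class size, in the worst case over datasets of any dimension.
The trade-off is a staircase with infinitely many steps.
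For instance, one third of the optimal radius may require about $N^2$ weights, whereas any smaller fraction requires only about $N^{4/3}$.
The main difficulty is the upper bound, since such a network can store neither the samples nor a separating coordinate for each pair of them.
We show that two samples can instead be compared through a coordinate that separates two \emph{other} samples, which are shared by many pairs.

\section{Related Works}

The size of networks that fit a dataset robustly has been studied by Li et al.~\cite{Li2022}, Yu et al.~\cite{Yu2024} and Egosi et al.~\cite{Egosi2025}.
Kim et al.~\cite{Kim2025} analyze it as a function of the ratio $\rho$ between the required and the optimal radius.
They give upper and lower bounds for $l_2$ attacks, extend them to $l_p$, and show that $l_\infty$ robustness with $\rho>1/2$ may require a first layer of width $\min\{N-1,n\}$.
For fixed $\rho$, the upper bounds in these works grow with the dimension.
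The law of robustness of Bubeck and Sellke~\cite{Bubeck2021} concerns Euclidean Lipschitz constants on random data.

The closest geometric results come from nearest neighbor search in $l_\infty$~\cite{Indyk2001} and in very high dimension~\cite{Herold2025}.
White and Zhang~\cite{White2026} use girth arguments to bound, from both sides, the number of coordinates needed to preserve all $l_\infty$ distances up to a given factor.
Their lower bound rests on distances in a graph with one edge removed, and our hard datasets are variants of that construction.
To reach the exact exponent we use graphs with few short paths between any two vertices~\cite{Faudree1983,Conlon2019}, in place of graphs with no short cycles.
Selecting coordinates does not by itself give a sparse classifier, because every sample still has a value in every selected coordinate.

Our upper bound borrows several general ideas.
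Landmarks sampled at geometric rates come from distance oracles~\cite{Thorup2005}.
Looking at the first length at which walks stop spreading is inspired by Faudree and Simonovits~\cite{Faudree1983}.
Lemma~\ref{lem:game} is in the spirit of hat guessing games~\cite{Butler2008}, and we combine weak tests by the minimax form of boosting~\cite{Freund1996}.
To our knowledge, the tests themselves and the resulting exponents are new.

\section{Sparsity and Robustness of Classifiers}\label{sec:upper}

A dataset is a finite set $V$ of samples, in which $v\in V$ has an input $\x_v\in\mathbb R^n$ and a label $y_v$.
We assume that there are $c\geq2$ classes and that
\[
R:=\tfrac12\min_{y_a\neq y_b}\|\x_a-\x_b\|_\infty>0 .
\]
Let $B(\x,\epsilon)$ be the closed $l_\infty$ ball.
The robust accuracy $r_\infty(g,\epsilon)$ of a classifier $g$ is the fraction of $v\in V$ such that $g$ predicts $y_v$ on all of $B(\x_v,\epsilon)$.
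This is the metric $r_\infty$ of~\cite{Guo2018} with the optimal attack.
It can equal one exactly when $\epsilon<R$.

A ReLU network is a multi-layer perceptron with activation $\sigma(t)=\max\{t,0\}$ that predicts the class of largest score.
Its \emph{size} is its number of nonzero weights and biases.
For $1\leq m\leq N$, consider all datasets, in all dimensions, with at most $N$ samples and at most $m$ per class.
Let $S(N,m,\rho)$ be the least size that suffices to achieve $r_\infty(g,\rho R)=1$ on each of them.
Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on the integer $q$ below, unless stated otherwise.

\begin{theorem}\label{thm:main}(The sparsity and robustness of DNNs).
Let $0<\rho<1$, let $q$ be the largest integer smaller than $1/\rho$, and let $\ell$ be the largest odd integer not exceeding $q$. Put
\begin{equation}\label{eq:phi}
\Phi:=N\cdot\max\{N^{1/q},\,m^{1/\ell}\}.
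\end{equation}
Then, for all sufficiently large $N$ and all $1\leq m\leq N$,
\[
\Omega(\Phi/\log N)\leq S(N,m,\rho)\leq O(\Phi\log^3N).
\]
If $m\geq N/2$, the lower bound holds already for datasets with two classes.
\end{theorem}

Table~\ref{tab:steps} lists the first steps.
The class structure matters only when $q$ is even.
For example, if $1/3\leq\rho<1/2$, then the cost is about $N^{3/2}+Nm$.
We prove the upper bound in this section, starting from linear tests on single coordinates and then turning to DNNs.
The lower bound is proved in Section~\ref{sec:lower}.

\begin{table}[h]
\caption{The worst-case number of nonzero weights, up to logarithmic factors.}\label{tab:steps}
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$\rho$ & $[\frac12,1)$ & $[\frac13,\frac12)$ & $[\frac14,\frac13)$ & $[\frac15,\frac14)$ & $[\frac16,\frac15)$ & $[\frac17,\frac16)$\\
\midrule
Two classes & $N^2$ & $N^2$ & $N^{4/3}$ & $N^{4/3}$ & $N^{6/5}$ & $N^{6/5}$\\
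One sample per class & $N^2$ & $N^{3/2}$ & $N^{4/3}$ & $N^{5/4}$ & $N^{6/5}$ & $N^{7/6}$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\subsection{Linear Tests}\label{subsec:tests}

Fix a dataset, an integer $q\geq1$ and a radius $0<\epsilon'<R/q$.
We first consider the task of deciding which of two given samples has been perturbed.

A \emph{challenge} is a triple $(v,v',s)$ with $y_v\neq y_{v'}$ and $s\in\{0,1\}$.
Its \emph{owner} is $v'$ if $s=1$ and $v$ if $s=0$.
Its reverse is $(v',v,1-s)$, which has the same owner.
A \emph{stump} is either a constant $\pm1$ or a function $\sgn(\pm\x[\nu]-\theta)$ of a single coordinate $\nu$.
The \emph{gain} of a stump on a challenge with owner $o$ is $+1$ if the stump equals $2s-1$ on all of $B(\x_o,\epsilon')$, and $-1$ otherwise.

A \emph{path} of length $k$ is a sequence of challenges $e_i=(w_{i-1},w_i,s_i)$, $1\leq i\leq k$, in which samples may repeat.
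A \emph{rule} consists of a position $i$, prescribed values for some of the bits other than $s_i$, and a stump for each pair of differently labelled ends $(w_0,w_k)$.
The rule is \emph{active} on a path if the prescribed values occur.
Its gain is then the gain of its stump on $e_i$, and is zero otherwise.
Thus a rule guesses the owner of $e_i$ from the ends of the path and the other bits.

\begin{lemma}\label{lem:game}(A guessing game on paths).
For $1\leq k\leq q$, there are rules with positive weights of total at most $4^k$ whose weighted gains sum to at least $1$ on every path of length $k$ with $y_{w_0}\neq y_{w_k}$.
\end{lemma}
\begin{proof}
For each pair of ends, fix a signed coordinate $f(\x)=\pm\x[\nu]$ with
$\Delta:=f(\x_{w_k})-f(\x_{w_0})\geq2R>2k\epsilon'$, and put $\theta_i=f(\x_{w_0})+(2i-1)\Delta/(2k)$.
We use two rules at each position $i$.
Rule $P_i$ is active if all earlier bits are $1$ and all later bits are $0$, and its stump is $\sgn(f-\theta_i)$.
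Rule $F_i$ is active if all earlier bits are $0$, and its stump is the constant $+1$.
We denote their gains by the same letters.

No $P_i$ is active unless $(s_1,\ldots,s_k)=1^t0^{k-t}$ for some $t$.
If $0<t<k$, exactly $P_t$ and $P_{t+1}$ are active, and $w_t$ owns both $e_t$ and $e_{t+1}$.
We have $P_t=1$ if $f(\x_{w_t})>\theta_t+\epsilon'$, and $P_{t+1}=1$ if $f(\x_{w_t})<\theta_{t+1}-\epsilon'$.
At least one of these holds, because $\theta_{t+1}-\theta_t>2\epsilon'$.
If $t=0$ or $t=k$, only $P_1$ or $P_k$ is active, respectively, and its gain is $1$ because $\Delta/(2k)>\epsilon'$.
Hence $\sum_iP_i\geq0$ always, and $\sum_iP_i=1$ when all bits vanish.

If the first nonzero bit is $s_t$, then $\sum_i2^{i-1}F_i=2^{t-1}-(2^{t-1}-1)=1$.
If all bits vanish, this sum is $1-2^k$.
In every case,
\[
2^k\sum_iP_i+\sum_i2^{i-1}F_i\geq1 ,
\]
and the total weight is less than $(k+1)2^k\leq4^k$.
\end{proof}

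We now turn rules into objects that are cheap to store.
A \emph{test} $h$ consists of two partial maps $\lambda,\lambda':V\to V$, whose values we call \emph{landmarks}, a \emph{table} $T\subseteq V\times V$, and stumps that are attached either to the entries of $T$ or to the samples.
On a pair $(v,v')$, the test abstains unless both landmarks are defined and $(\lambda(v),\lambda'(v'))\in T$.
Otherwise it plays the stump attached to that entry, or to $v'$, respectively.
We write $h_{vv'}(\x)$ for the value of this stump and $G_h(v,v',s)$ for its gain.
Both are zero when the test abstains.
Define
\[
\Lambda:=\max\{(4N)^{1/q},(32m)^{1/\ell}\},\qquad \eta:=4^{-q}/8,\qquad \gamma:=\eta^q/32,
\]
and note that $N\Lambda\leq32\Phi$.

\begin{lemma}\label{lem:weak}(Sparse tests with a constant advantage).
For every distribution $\omega$ on challenges that is invariant under reversal, there is a test with $|T|\leq N\Lambda/\gamma$ and $\E_\omega G_h\geq\gamma$.
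\end{lemma}
\begin{proof}
The two samples of a challenge have the same marginal $\pi$ under $\omega$, and we ignore samples outside its support.
Draw $w_0$ from $\pi$, and then successively draw $e_i=(w_{i-1},w_i,s_i)$ from $\omega$ conditioned on its first sample.
This walk is stationary and reversible, and each $e_i$ has law $\omega$.
Let $Q$ be the transition matrix of $(w_i)$.

\emph{Step 1: choosing a length.}
Call $(u,u')$ \emph{$i$-heavy} if $Q^i(u,u')>\Lambda^{-i}$.
There are at most $N\Lambda^i$ such pairs.
Let $\alpha_i$ be the probability that $(w_0,w_i)$ is $i$-heavy.
Then $\alpha_0=0$ and $\alpha_q\geq1-N\Lambda^{-q}\geq3/4$.
Let $j$ be the least index with $\alpha_j\geq\eta^{q-j}/2$, and put $\beta=\eta^{q-j}/2$.
We have $1\leq j\leq q$ and
\begin{equation}\label{eq:light}
\alpha_i<\eta\beta\qquad\text{for all } 0\leq i<j.
\end{equation}

We claim that $\Pr(y_{w_0}=y_{w_q})\leq1/2$ if $j=q$.
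Suppose first that $q$ is odd.
The operator $Q$ is self-adjoint on $L^2(\pi)$ with spectrum in $[-1,1]$, where $t^q\leq(1+t)/2$.
Writing $1_y$ for the indicator of class $y$, we get
\[
\Pr(y_{w_0}=y_{w_q})=\sum_y\langle1_y,Q^q1_y\rangle\leq\frac12\sum_y\big(\langle1_y,1_y\rangle+\langle1_y,Q1_y\rangle\big)=\frac12,
\]
since every step changes the label.
Suppose now that $q$ is even, so that $\ell=q-1$.
Call a class \emph{popular} for $v$ if it has mass at least $1/4$ under $Q(v,\cdot)$.
The popular classes of $v$ contain at most $4m$ samples in total.
Given $w_1$, the sample $w_0$ has law $Q(w_1,\cdot)$ and is independent of $w_q$. Thus
\[
\Pr(y_{w_0}=y_{w_q})\leq\tfrac14+\Pr(y_{w_q}\text{ is popular for }w_1)\leq\tfrac14+\alpha_{q-1}+4m\Lambda^{-(q-1)}\leq\tfrac12 .
\]
The middle inequality distinguishes whether $(w_1,w_q)$ is $(q-1)$-heavy, and the last one uses~\eqref{eq:light}.
This proves the claim.

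\emph{Step 2: choosing a rule.}
We define a set $\mathcal P$ of $j$-heavy pairs and a random path of length $k\leq q$.

If $(w_0,w_j)$ is $j$-heavy and differently labelled with probability at least $\beta/2$, let $\mathcal P$ be the set of such pairs and let $k=j$.
By the claim, this is always the case when $j=q$, as then $\beta/2=1/4\leq\alpha_q-1/2$.

Otherwise $j<q$.
Let $\mathcal P$ be the set of $j$-heavy pairs with equal labels and let $k=j+1$.
Draw a second walk of length $j$, conditionally independent of the first and with the same conditional law given the ends $(w_0,w_j)$.
Define $e_{j+1}=(w_j,w_{j+1},s_{j+1})$ to be the reverse of its last challenge.
Then $e_{j+1}$ has law $\omega$, and given $e_{j+1}$, the sample $w_0$ has law $Q^{j-1}(w_{j+1},\cdot)$.

In both cases the event $H=\{(w_0,w_j)\in\mathcal P\}$ has probability at least $\beta/2$, and it implies $y_{w_0}\neq y_{w_k}$.
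By Lemma~\ref{lem:game}, some rule, at some position $i$, has a gain $G$ with
\begin{equation}\label{eq:rule}
\E(1_HG)\geq4^{-q}\beta/2=4\eta\beta .
\end{equation}

\emph{Step 3: sampling landmarks.}
Suppose that each sample $v$ has a nonnegative vector $\mu_v$ on $V$ with total mass at most $1$ and entries at most $\Lambda^{-t}$.
Form a set $U$ by including each sample independently with probability $\Lambda^{-t}$.
Let each $v$ mark each $u\in U$ independently with probability $\Lambda^t\mu_v(u)/2$.
For fixed $v$, the marks are independent events of probabilities $\mu_v(u)/2$, so $u$ is the only mark with probability at least $\mu_v(u)/4$.
Keep a unique mark as the landmark of $v$ with a suitable probability.
This gives a random partial map into $U$ that sends $v$ to $u$ with probability exactly $\mu_v(u)/4$.

\emph{Step 4: simulating the rule when $i\leq j$.}
Given $e_i=(v,v',s)$, the walks $e_1,\ldots,e_{i-1}$ and $e_{i+1},\ldots,e_j$ are independent, and their laws depend only on $v$ and on $v'$, respectively.
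Put
\begin{align*}
\mu_v(u)&=\Pr(w_0=u,\text{ and }s_1,\ldots,s_{i-1}\text{ agree with the rule}\mid w_{i-1}=v),\\
\mu'_{v'}(u')&=\Pr(w_j=u',\text{ and }s_{i+1},\ldots,s_j\text{ agree with the rule}\mid w_i=v').
\end{align*}
Reset $\mu_v(u)$ to zero if $(v,u)$ is $(i-1)$-heavy, and reset $\mu'_{v'}(u')$ to zero if $(v',u')$ is $(j-i)$-heavy.
By reversibility, the entries are now at most $\Lambda^{-(i-1)}$ and $\Lambda^{-(j-i)}$.
Two independent applications of Step 3 give $(U,\lambda)$ and $(U',\lambda')$.
Let $T=\mathcal P\cap(U\times U')$, so that
\[
\E|T|\leq N\Lambda^j\cdot\Lambda^{-(i-1)}\cdot\Lambda^{-(j-i)}=N\Lambda .
\]
If $k=j$, attach to $(u,u')\in T$ the stump of the rule for the ends $(u,u')$.
If $k=j+1$, draw $e_{j+1}$ once for each entry $(u,u')$, from its conditional law given $(w_0,w_j)=(u,u')$.
Delete the entry if $s_{j+1}$ disagrees with the rule, and otherwise attach the stump for the ends $(u,w_{j+1})$.

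Sum over the possible values $(u,u')$ of the two landmarks.
The expectation of $\E_\omega G_h$ over this construction is $\frac1{16}\E(1_H1_{H'}G)$, in which $H'$ is the event that $(w_{i-1},w_0)$ is not $(i-1)$-heavy and $(w_i,w_j)$ is not $(j-i)$-heavy.
By~\eqref{eq:light}, $H'$ fails with probability at most $\alpha_{i-1}+\alpha_{j-i}\leq2\eta\beta$.
By~\eqref{eq:rule}, the expectation is at least $\eta\beta/8$.

\emph{Step 5: simulating the rule when $i=j+1$.}
The challenge is now $(v,v',s)=e_{j+1}$.
Let $\lambda(v)=v$.
Obtain $(U',\lambda')$ from Step 3 with $\mu'_{v'}(u)=Q^{j-1}(v',u)$, reset to zero on $(j-1)$-heavy pairs.
For each $(u,v)\in\mathcal P$ with $u\in U'$, put $(v,u)$ into $T$ with probability
\[
\Pr(\text{the rule is active}\mid w_0=u,\ w_j=v).
\]
Again $\E|T|\leq N\Lambda^j\Lambda^{-(j-1)}=N\Lambda$.
Attach to each sample $v'$ the stump for the ends $(\lambda'(v'),v')$, or any stump if that one is undefined.
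Given $(w_0,w_j)$, the bits $s_1,\ldots,s_j$ are independent of $e_{j+1}$.
Hence the expectation of $\E_\omega G_h$ is $\frac14\E(1_H1_{H'}G)$, in which $H'$ now says that $(w_{j+1},w_0)$ is not $(j-1)$-heavy.
This event fails with probability $\alpha_{j-1}$, so the expectation is again at least $\eta\beta/8$.

Finally, $\eta\beta/8\geq\eta^q/16=2\gamma$.
By Markov's inequality, outcomes with $|T|>N\Lambda/\gamma$ have probability at most $\gamma$, so they contribute at most $\gamma$ to the expectation.
One of the remaining outcomes is the required test.
\end{proof}

The two lemmas explain the exponent.
Each step of a path uses up $2\epsilon'$ of the separation between its ends, so only $q$ steps are available.
A walk on $N$ samples cannot spread by a factor much larger than $N^{1/q}$ at each of these steps.
At the first step where it fails to do so, the landmark pairs that matter fit into a small table.

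\subsection{Deep Neural Networks}

The tests compare two given samples, whereas a classifier receives only the input.
It cannot afford to run all comparisons separately.
Moreover, a ReLU network is continuous, and an attacker may place many coordinates exactly at the thresholds of the stumps.
We handle both issues by an elimination procedure that needs only one-sided estimates of matrix-vector products.

\begin{theorem}\label{thm:upper}(Sparse robust ReLU networks).
Let $q\geq1$, and define $\ell$ and $\Phi$ from $q$ as in Theorem~\ref{thm:main}.
For every dataset with at most $N$ samples, $c$ classes and at most $m$ samples per class, and every $0\leq\epsilon<R/q$, there is a ReLU network $g$ of size $O(\Phi\log^2N\log c)$ and depth $O(\log N)$ with $r_\infty(g,\epsilon)=1$.
\end{theorem}
\begin{proof}
Choose $\tau>0$ such that $\epsilon':=\epsilon+\tau<R/q$, and put $\kappa=\gamma/2$.

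\emph{Step 1: boosting.}
For $y_a\neq y_b$, let $\bar G_h(a,b)=(G_h(b,a,1)+G_h(a,b,0))/2$, the mean gain on the two challenges between $a$ and $b$ that $a$ owns.
By Lemma~\ref{lem:weak}, every distribution on such ordered pairs admits a test with $|T|\leq N\Lambda/\gamma$ and mean $\bar G_h$ at least $\gamma$.
There are finitely many possible functions $\bar G_h$.
The minimax theorem thus gives a distribution on these tests with $\E_h\bar G_h(a,b)\geq\gamma$ for every pair.
By Hoeffding's inequality and a union bound, there are $J=O(\log N)$ tests $h^1,\ldots,h^J$ with
\begin{equation}\label{eq:boost}
\frac1J\sum_t\bar G_{h^t}(a,b)\geq\kappa\qquad\text{whenever }y_a\neq y_b.
\end{equation}
Define the antisymmetric matrix
\[
K_{ab}(\x):=\frac1{2J}\sum_t\big(h^t_{ba}(\x)-h^t_{ab}(\x)\big)\in[-1,1].
\]

\emph{Step 2: matrix-vector products.}
Split $V$ into two sides, each a union of classes, and let $V^a$ be the side that does not contain $a$.
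For $\mathbf p\in[0,1]^V$, write $p(A)=\sum_{v\in A}p_v$.
We construct a network of constant depth and size $O(JN\Lambda)$ that computes, from $\x$ and $\mathbf p$, numbers $L_a$ for all $a\in V$ with
\begin{align}
L_a&\leq\sum_{b\in V^a}K_{ab}(\x)\,p_b&&\text{for all }\x,\label{eq:sound}\\
L_a&\geq\kappa\,p(V^a)&&\text{for }\x\in B(\x_a,\epsilon).\label{eq:complete}
\end{align}

For one test and all $a$ on one side, the sums $\sum_{b\in V^a}h_{ba}(\x)p_b$ can be computed in three stages.
First add the $p_b$ that share a landmark $\lambda(b)$.
Then send these totals along the entries of $T$, adding those that arrive at the same landmark.
Finally copy to each $a$ the result at $\lambda'(a)$.
Multiplication by stumps takes place on the entries, or after the last stage.
The sums $\sum_{b\in V^a}(-h_{ab}(\x))p_b$ are computed in the opposite direction with negated stumps, and here stumps attached to samples act before the first stage.
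This takes $O(N+|T|)$ connections.
Every multiplication has the form $\phi(\x)P$, in which $\phi$ is a stump and $P\in[0,N]$ is a sum of distinct entries of $\mathbf p$.

Multiplication by a constant stump is linear.
For $\phi=\sgn(z)$ with $z(\x)=\pm\x[\nu]-\theta$, we replace $\phi(\x)P$ by
\[
\Gamma:=2\min\{P,\sigma(Nz(\x)/\tau)\}-P .
\]
We always have $-P\leq\Gamma\leq\phi(\x)P$.
If $\phi=1$ on $B(\x_a,\epsilon')$, then $z>\tau$ on $B(\x_a,\epsilon)$, and there $\Gamma=P$.
Let $L_a$ be the mean of the $2J$ modified sums.
The bound $\Gamma\leq\phi P$ gives~\eqref{eq:sound}.
On $B(\x_a,\epsilon)$, the other two properties show that each $p_b$ contributes at least $p_b$ times its gain, so~\eqref{eq:boost} gives~\eqref{eq:complete}.

\emph{Step 3: elimination.}
Start from $\mathbf p=\mathbf 1$, and apply $\lceil6\kappa^{-1}\ln N\rceil+1$ rounds of the simultaneous update
\[
p_a\leftarrow\min\Big\{p_a,\ \sigma\Big(1-\frac4\kappa\big(\kappa\,p(V^a)-L_a\big)\Big)\Big\}.
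\]
The entries remain in $[0,1]$ and never increase.
Let $\x\in B(\x_o,\epsilon)$.
By~\eqref{eq:complete}, $p_o$ stays equal to $1$.

Consider a round that starts with mass at least $1/2$ on both sides.
By antisymmetry, we can name the sides $A$ and $A'$ so that $\sum_{a\in A,b\in A'}p_aK_{ab}p_b\leq0$.
Let $\xi$ be the fraction of $p(A)$ carried by those $a$ with $\sum_{b\in A'}K_{ab}p_b\leq\kappa\,p(A')/2$.
Then $0\geq-\xi+(1-\xi)\kappa/2$, and so $\xi\geq\kappa/3$.
For these $a$, \eqref{eq:sound} gives $\kappa\,p(A')-L_a\geq\kappa/4$, and the update sets $p_a$ to zero.
The product of the two masses is therefore multiplied by at most $1-\kappa/3$.

This product is initially at most $N^2/4$, so one side ends with mass below $1/2$.
The side of $o$ ends with mass at least $1$.
Consequently, for either side $A$, the number $\sigma(2p(A)-1)-\sigma(2p(A)-2)$ is the indicator of $o\in A$.

\emph{Step 4: assembling the network.}
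Encode the classes with $\lceil\log_2c\rceil$ bits, and run Step 3 in parallel for the split defined by each bit.
The score of a class is the number of computed bits that agree with its code.
This is an affine function of the bits, and $y_o$ is its unique maximizer.

The identities $t=\sigma(t)-\sigma(-t)$ and $\min\{t,t'\}=t-\sigma(t-t')$ realize all operations in a layered ReLU network with constant overhead.
The first identity also carries $\mathbf p$, and the $O(JN\Lambda)$ input coordinates used by stumps, from layer to layer.
Each round costs $O(JN\Lambda)=O(\Phi\log N)$ weights per bit, and the output layer costs $O(c\log c)$.
The result follows.
\end{proof}

Taking $\epsilon=\rho R$ proves the upper bound of Theorem~\ref{thm:main}.
The size does not grow as $\epsilon$ approaches $R/q$, since only the slope $N/\tau$ changes.
This is why the steps of the staircase are abrupt.
We can also compare with a reference model of any size, whether or not it fits all the data.

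\begin{corollary}\label{cor:any}(Sparse substitutes for arbitrary classifiers).
Let $\ell$ be odd and $\epsilon>0$.
For every classifier $g_0$ and every set of $N\geq2$ labelled samples, there is a ReLU network $g$ of size $O_\ell(N^{1+1/\ell}\log^3N)$ with $r_\infty(g,\epsilon/\ell)\geq r_\infty(g_0,\epsilon)$.
\end{corollary}
\begin{proof}
Keep the samples that $g_0$ classifies robustly at radius $\epsilon$.
If fewer than two classes remain, a constant network suffices.
Otherwise the remaining samples have $R>\epsilon$, and Theorem~\ref{thm:upper} applies with $q=\ell$ and $m=N$.
\end{proof}

\section{The Limits of Sparsity}\label{sec:lower}

In this section we show that the exponents cannot be improved.
We say that a classifier \emph{reads} a set of coordinates if its prediction depends on no others.
A network with $s$ nonzero weights reads at most $s$ coordinates, whatever its depth, activation functions and numerical precision.

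\subsection{``Over-pruning'' Can Destroy Robust Accuracy}

\begin{theorem}\label{thm:lower}(The collapse of robust accuracy).
Let $\rho$ and $\Phi$ be as in Theorem~\ref{thm:main}, and fix $0<\delta<1/2$.
For all sufficiently large $N$ and all $1\leq m\leq N$, there is a dataset with at most $N$ samples, at most $m$ per class and dimension at most $N^2$, on which every classifier with $r_\infty(g,\rho R)\geq1/2+\delta$ reads $\Omega(\delta\Phi/\log N)$ coordinates.
If $m\geq N/2$, the dataset has two classes.
\end{theorem}
\begin{proof}
A \emph{block} is a random bipartite graph with $h$ vertices on each side and independent edges of probability $D/h$.
We consider two labelled graphs.
\begin{itemize}
\item[(I)] A single block with $h=\lfloor N/2\rfloor$ and $D=h^{1/q}$, in which all labels are distinct.
\item[(II)] A union of $\lfloor N/(2h)\rfloor$ disjoint blocks with $h=\min\{m,\lfloor N/2\rfloor\}$ and $D=h^{1/\ell}$, in which each side of each block is a class.
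\end{itemize}
Let $\mathcal G$ be the one with the larger $D$, preferring (II) in a tie.
For $m\geq N/2$, this is (II) with one block.
The graph has $N'\in[N/2,N]$ vertices, every edge joins different labels, and $ND\geq\Phi/3$.
As $D\geq\lfloor N/2\rfloor^{1/q}$, the Chernoff bound shows that all degrees are $(1+o(1))D$ with probability $1-o(1)$.

Fix differently labelled vertices $a$ and $b$.
The expected number of simple paths of length $k$ between them is at most $h^{k-1}(D/h)^k=D^k/h$.
In (I) this is at most $1$ for all $k\leq q$.
In (II) such paths have odd length, so $k\leq q$ implies $k\leq\ell$, and the same bound holds.
Edge-disjoint paths appear independently.
The probability that there are $M$ edge-disjoint $a$--$b$ paths of length at most $q$ is thus at most $q^M/M!$, which is at most $N^{-3}$ for $M=\lceil6q+3\log_2N\rceil$.
Fix an outcome in which this happens for no pair and the degrees are as above.
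The edges of a maximal edge-disjoint family then form a set $E_{ab}$ of at most $qM$ edges that meets every $a$--$b$ path of length at most $q$.

The samples are the vertices, and there is one coordinate for each differently labelled ordered pair:
\[
\x_v[a,b]:=\min\{q+1,\ \mathrm{dist}_{\mathcal G-E_{ab}}(a,v)\}.
\]
All coordinates lie in $[0,q+1]$, and $\x_b[a,b]-\x_a[a,b]=q+1$.
Hence $R=(q+1)/2$ and $\rho R\geq1/2$.
Coordinate $(a,b)$ changes by at most $1$ along every edge outside $E_{ab}$.

Suppose that $g$ reads a set $I$ of at most $\delta N'D/(2qM)$ coordinates, and delete the edges in $\bigcup_{(a,b)\in I}E_{ab}$.
At least $(1-\delta-o(1))N'D/2$ edges remain.
By K\H{o}nig's theorem, the edges of a bipartite graph split into as many matchings as its maximum degree.
So the remaining edges contain a matching of size $(1-\delta-o(1))N'/2$.

For an edge $\{u,v\}$ of this matching, replace the coordinates in $I$ of both $\x_u$ and $\x_v$ by their averages.
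Each input moves by at most $1/2$, and $g$ makes the same prediction on both results.
Thus one of $u$ and $v$ is not classified robustly.
It follows that $r_\infty(g,\rho R)\leq1/2+\delta/2+o(1)<1/2+\delta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.
It also gives a rigorous instance of the effect observed in~\cite{Guo2018}.
Perfect benign accuracy needs only $O(N)$ weights: at most $N-1$ coordinates distinguish all distinct inputs, a generic linear combination of them still does, and a piecewise linear function of that combination returns the label.
On the binary datasets above, perfect accuracy is therefore available over a polynomially wide range of sizes in which robust accuracy is no better than chance, up to $o(1)$.

\subsection{The Same Exponents Appear in Nearly Linear Dimension}

Theorem~\ref{thm:lower} counts coordinates, so it needs a dimension much larger than $N$.
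We next show that the same cost can arise in dimension $O(N\log N)$, where reading the whole input is cheap, if we count bits.

\begin{proposition}\label{prop:bits}(A lower bound on description length).
Let $\ell$ be odd and $1/(\ell+2)<\rho<1$.
Suppose that a bipartite graph $\mathcal G$ with $N$ vertices and $E\geq1$ edges has girth at least $2\ell+2$.
Then there is a family of binary datasets with $N$ samples in dimension $2N\lceil\log_2N\rceil$ such that $2^{\Omega(E)}$ different classifiers are needed to achieve $r_\infty(g,\rho R)=1$ on all of them.
The constant depends only on $\ell$ and $\rho$.
\end{proposition}
\begin{proof}
The samples are the vertices and the classes are the two sides.
Choose a positive integer $M$ with $2\ell/M\leq\rho(\ell+2)/2-1/2$.
The datasets are indexed by $\mathbf z\in\{0,\ldots,2M\}^E$.
For an edge $e=\{a,b\}$ with $a$ on the first side, put
\[
d_{a,e}=1+2\ell\min\{1,z_e/M\},\qquad d_{b,e}=1+2\ell\min\{1,2-z_e/M\}.
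\]
At least one of these equals $2\ell+1$.
Number the edges at each vertex $u$ in binary.
Fixing the value of one digit defines $2\lceil\log_2N\rceil$ sets $F$ of edges at $u$.
Each edge at $u$ lies in some $F$, which can be chosen to avoid any other given edge.
Let $\x_v[u,F]$ be the distance from $u$ to $v$, truncated at $2\ell+1$, when each $e\in F$ has length $d_{u,e}$ and all other edges have length $1$.

We first check that $R\geq(\ell+2)/2$.
Let $a$ and $b$ lie on opposite sides.
If their distance in $\mathcal G$ is at least $\ell+2$, any coordinate $(a,F)$ separates them by that much.
Otherwise they are joined by a shortest path of length $k\leq\ell$.
Take an edge $e$ of this path and an end $u$ of $e$ with $d_{u,e}=2\ell+1$.
By symmetry, assume that $e$ lies between $u$ and $b$, and let $i$ be the distance from $a$ to $u$.
Choose $F$ containing $e$ but no other edge of the path.
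Then $\x_a[u,F]\leq i$, and the girth assumption gives $\x_b[u,F]\geq2\ell+2-(k-i)$.
The difference is at least $\ell+2$.

We need two more facts.
First, changing every entry of $\mathbf z$ by at most $1$ moves each input by at most $2\ell/M$, because a simple path from $u$ uses only one edge at $u$.
Second, suppose that $\mathbf z$ and $\mathbf z'$ differ only at $e=\{a,b\}$, with $a$ on the first side, $z_e=2M$ and $z'_e=0$.
Then $\|\x_a(\mathbf z)-\x_b(\mathbf z')\|_\infty\leq1$.
Indeed, the two values are $0$ and $1$ in the coordinates $(a,F)$ and $(b,F)$, and every other coordinate uses the same lengths in both datasets, with length $1$ on $e$.
So no classifier is robust at radius $1/2$ on both datasets.

Let $Z_0$ be the set of indices on which a given $g$ has $r_\infty(g,\rho R)=1$.
For $t=1,\ldots,E$, obtain $Z_t$ from $Z_{t-1}$ by allowing the $t$-th entry to change by at most $1$ within $\{0,\ldots,2M\}$.
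By the first fact, $g$ is robust at radius $1/2$ on every dataset in $Z_E$.
By the second, $Z_{t-1}$ contains no full line in direction $t$.
Each line in this direction that meets $Z_{t-1}$ therefore gains a point, and $|Z_t|\geq(1+\frac1{2M})|Z_{t-1}|$.
Thus $Z_0$ contains at most a fraction $(1+\frac1{2M})^{-E}$ of all indices.
\end{proof}

Such graphs with $E=\Omega(N^{1+1/\ell})$ exist for $\ell=1$ (complete bipartite graphs) and for $\ell=3,5$~\cite{Benson1966}.
For larger odd $\ell$, their existence is a case of Erd\H{o}s's girth conjecture.
On these datasets all coordinates are bounded multiples of $1/M$, so with a rational $\tau$ the networks of Theorem~\ref{thm:upper} have weights of $O(\log N)$ bits.
The exponents $2$, $4/3$ and $6/5$ are thus exact for description length in dimension $O(N\log N)$, in the interior of their steps.
Theorem~\ref{thm:main} itself relies on no conjecture.

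\subsection{Sparse DNNs Behave Differently under $l_2$ Attacks}

No bound in terms of $N$ and $\rho$ alone can hold for $l_2$ attacks.
The two samples $\pm(1,\ldots,1)\in\mathbb R^n$ have optimal $l_2$ radius $\sqrt n$.
If a classifier reads $s$ coordinates, an attacker can set them to zero in both samples with a perturbation of norm $\sqrt s$.
Keeping a fraction $\rho$ of the radius therefore needs more than $\rho^2n$ weights.
Together with Theorem~\ref{thm:upper}, this elementary example shows that the contrast between the two norms, found in~\cite{Guo2018} for linear models, persists for DNNs in the worst case.

\section{Conclusions}

We have determined, up to logarithmic factors, the worst-case number of nonzero weights needed to keep any fixed fraction $\rho$ of the optimal $l_\infty$ radius.
The exponent changes only when $1/\rho$ crosses an integer, and for two classes only when it crosses an odd integer.
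Above the threshold, a ReLU network of logarithmic depth classifies every sample robustly.
Below it, there are binary datasets on which no classifier does appreciably better than chance.

These results concern what sparse networks can represent on a given dataset.
They do not say that magnitude pruning finds such networks, and the constants in the upper bound are $2^{O(q^2)}$.
The upper bound holds in every dimension, but we have not determined the exact exponent when the dimension is much smaller than the number of samples.

\end{document}
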